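\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\nor}[1]{\left\lVert #1 \right\rVert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Sd}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Regularized Kernel Sobolev Discrepancy from a Single Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a shorter proof of Mroueh's theorem on the Regularized Kernel
Sobolev Discrepancy \cite{Mroueh}. The theorem solves a constrained and an
unconstrained maximization problem. We obtain both solutions from one completed
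square, with no change of variables and no separate treatment of the constrained
problem. Applied to empirical measures, the same square gives an exact formula
for the estimation error. The finite sample approximation announced in
\cite{Mroueh} follows from this formula by bounding a single sum of independent
vectors. The constant in the statistical error depends on the regularization,
and we show that it must.
\end{abstract}

\section{Sobolev Discrepancy and Kernel Embeddings}

We begin with the setting of \cite{Mroueh}. Let $\nu_p,\nu_q$ be probability
measures on a compact set $\X\subset\R^d$ with Lipschitz boundary, and write
$$\ell(f)=\E_{x\sim\nu_p}f(x)-\E_{x\sim\nu_q}f(x).$$
Let $W=W_0^{1,2}(\X,\nu_q)$ be the space of test functions that vanish on
$\partial\X$ and have their gradient in $L^2(\nu_q;\R^d)$.

\begin{definition}[Sobolev Discrepancy \cite{SobolevGAN}]
$\Sd=\sup\{\ell(f): f\in W,\ \E_{x\sim\nu_q}\nor{\nabla f(x)}^2\le1\}$.
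\end{definition}

To compute with samples, one replaces $W$ by the Reproducing Kernel Hilbert Space
$\Hh$ of a differentiable feature map $\Phi:\X\to\R^m$. As in \cite{Mroueh}, a
function $u(x)=\ip{u}{\Phi(x)}$ is identified with its coefficient vector
$u\in\R^m$, and $\nor{u}_\Hh=\nor u$. Thus $\nabla u(x)=J\Phi(x)u$, where
$J\Phi(x)\in\R^{d\times m}$ is the Jacobian. The standing assumptions are:
\begin{enumerate}
\item[A1] $\nor{\Phi(x)}\le\kappa_1$ on $\X$.
\item[A2] $\nor{\partial\Phi(x)/\partial x_i}^2\le\kappa_2$ on $\X$, for $i=1,\dots,d$.
\item[A3] $\Phi=0$ on $\partial\X$.
\end{enumerate}
They give $\Hh\subset W$. The measures enter through the difference of their mean
embeddings and the derivative Gramian of $\nu_q$:
$$\delta=\E_{x\sim\nu_p}\Phi(x)-\E_{x\sim\nu_q}\Phi(x),\qquad
D=\E_{x\sim\nu_q}\big[J\Phi(x)^\top J\Phi(x)\big].$$
The matrix $D$ is symmetric and positive semidefinite. For $u\in\Hh$ and
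$\lambda\ge0$, linearity of the expectation gives
\begin{equation}\label{eq:dict}
\ell(u)=\ip u\delta,\qquad
Q_\lambda(u):=\int_\X\nor{\nabla u}^2d\nu_q+\lambda\nor u^2=\ip{u}{(D+\lambda I)u}.
\end{equation}

\section{Regularized Kernel Sobolev Discrepancy and its Witness Function}

\begin{definition}[Regularized Kernel Sobolev Discrepancy (RKSD) \cite{Mroueh}]
For $\lambda>0$,
\begin{equation}\label{eq:rksd}
\Sd_{\Hh,\lambda}=\sup\{\ell(f): f\in\Hh,\ Q_\lambda(f)\le1\}.
\end{equation}
The same supremum with $\lambda=0$ is denoted by $\Sd_\Hh$.
\end{definition}

The result we reprove is Theorem 1 of \cite{Mroueh}.

\begin{theorem}[Unconstrained Form and Witness Function]\label{thm:main}
Let $\lambda>0$ and $L(u,\lambda)=2\ell(u)-Q_\lambda(u)$. Then
\begin{equation}\label{eq:unc}
\Sd^2_{\Hh,\lambda}=\sup_{u\in\Hh}L(u,\lambda)
=\sup_{u\in\R^m}\big\{2\ip u\delta-\ip u{(D+\lambda I)u}\big\},
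\end{equation}
and the following hold.
\begin{enumerate}
\item[1)] The unique maximizer in \eqref{eq:unc} is $u^\lambda=(D+\lambda I)^{-1}\delta$.
\item[2)] $\Sd^2_{\Hh,\lambda}=\nor{(D+\lambda I)^{-1/2}\delta}^2$.
\item[3)] $\Sd^2_{\Hh,\lambda}=\int_\X\nor{\nabla u^\lambda}^2d\nu_q+\lambda\nor{u^\lambda}^2$.
\item[4)] For all $u\in\Hh$,
$\Sd^2_{\Hh,\lambda}-L(u,\lambda)
=\big\lVert\sqrt D(u-u^\lambda)\big\rVert^2+\lambda\nor{u-u^\lambda}^2$.
\item[5)] If $\delta\ne0$, the unique maximizer in \eqref{eq:rksd} is
$u^\lambda/\Sd_{\Hh,\lambda}$.
\end{enumerate}
\end{theorem}

For $\delta=0$ the quotient in 5) is undefined, and every feasible function is
optimal.

The proof in \cite{Mroueh} solves two optimization problems. It handles
\eqref{eq:rksd} by the change of variables $g=(D+\lambda I)^{1/2}f$ and the
Cauchy--Schwarz inequality. It then handles \eqref{eq:unc} by evaluating $L$ at
$u^\lambda$ and completing a square. The usual Hilbert space argument avoids the
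change of variables by taking $Q_\lambda$ as the squared norm, but it keeps both
steps: Cauchy--Schwarz for \eqref{eq:rksd} and a square for \eqref{eq:unc}.

Our proof, in Appendix~\ref{app:main}, keeps only the square. For a feasible $f$,
point 4) at $u=\sqrt{Q_\lambda(u^\lambda)}\,f$ already says that $f$ cannot beat
the normalized witness. So the constrained problem is settled by a substitution.
Matrix square roots serve only to write the conclusions in their original form.

\begin{remark}[Earlier work]
Theorem~\ref{thm:main} was elementary to begin with, and what we gain on it is
the removal of one of its two arguments. The ingredients are classical. The
square is the energy identity of the Dirichlet principle, and it appears in
\cite{Mroueh}, where the unconstrained form is credited to a suggestion of
Santambrogio. The rescaling is the familiar one behind the Cauchy--Schwarz
inequality and the conjugate of a squared norm \cite[Section 3.3]{BV}. The closed
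form is recalled in \cite{SD} and extended to unbounded kernels in \cite{Tian}.
Versions with an additional $L^2$ penalty are in \cite{Arbel,USD}.
\end{remark}

\subsection{Approximation of the Sobolev Discrepancy in $\Hh$}

Suppose that $\Sd<\infty$. By homogeneity,
$|\ell(f)|\le\Sd\nor{\nabla f}_{L^2(\nu_q)}$ on $W$. Hence
$\nabla f\mapsto\ell(f)$ is a well defined linear functional of norm $\Sd$. The
Riesz representation theorem gives a unique field $V$ in the
$L^2(\nu_q;\R^d)$ closure of $\{\nabla f:f\in W\}$ such that
\begin{equation}\label{eq:V}
\ell(f)=\int_\X\ip{\nabla f}{V}d\nu_q\quad(f\in W),\qquad
\int_\X\nor V^2d\nu_q=\Sd^2 .
\end{equation}
For densities $p,q$ this is the weak form of $p-q=-\mathrm{div}(qV)$. In
particular $V=\nabla u_{p,q}$ whenever the advection equation of \cite{Mroueh}
has a weak solution $u_{p,q}\in W$.

\begin{proposition}[Approximation Error]\label{prop:approx}
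If $\Sd<\infty$, then $Dv=\delta$ has a solution $v\in\R^m$. Any solution
satisfies $\Sd_\Hh^2=\ip v\delta$, and
$$\Sd^2-\Sd^2_\Hh=\mathcal E(\Hh):=\inf_{u\in\Hh}\int_\X\nor{\nabla u-V}^2d\nu_q .$$
\end{proposition}

This is the best approximation property of Galerkin methods; compare
\cite[Lemma 4]{Mroueh} and \cite[Proposition 6]{FIDE}. We do not need $D$ to be
invertible. From now on $v$ is the solution of least norm.

\section{Empirical Discrepancy and Finite Sample Bounds}

Take independent samples $x_1,\dots,x_N\sim\nu_p$ and $y_1,\dots,y_M\sim\nu_q$.
A hat marks a quantity computed from their empirical measures. Theorem~\ref{thm:main}
requires no densities, so it applies to $\hat\Sd_{\Hh,\lambda}$, $\hat\delta$ and
$\hat D$. Evaluating its point 4) at the deterministic vector $v$ gives the error
exactly.

\begin{lemma}[Comparison Identity]\label{lem:comp}
Assume $\Sd<\infty$ and $\lambda>0$. Put $a=\hat\delta-\delta$, $b=(\hat D-D)v$
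and $r=a-b-\lambda v$. Then
\begin{equation}\label{eq:exact}
\hat\Sd^2_{\Hh,\lambda}-\Sd^2_\Hh
=\ip v{2a-b}-\lambda\nor v^2+\big\langle r,(\hat D+\lambda I)^{-1}r\big\rangle,
\end{equation}
and consequently
\begin{equation}\label{eq:comp}
\big|\hat\Sd^2_{\Hh,\lambda}-\Sd^2_\Hh\big|
\le\frac3\lambda\big(\nor a^2+\nor b^2\big)+2\lambda\nor v^2 .
\end{equation}
\end{lemma}

Enclosing an energy by means of a trial function and its residual is an idea that
goes back to Prager and Synge \cite{PS}. Here the trial function is the population
solution. The corresponding bound in \cite[Lemma 4]{Mroueh} contains the empirical
witness, whose size and distance to $v$ must then be estimated. The right side of
\eqref{eq:comp} contains only the centered sample averages $a$ and $b$.

\subsection{Convergence analysis}

\begin{theorem}[Statistical and Approximation Error]\label{thm:conv}
Assume $\Sd<\infty$. Let $n=\min(N,M)$, $K=2\kappa_1^2+d^2\kappa_2^2\nor v^2$ and
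$t>0$. With probability at least $1-e^{-t}$, simultaneously for all $\lambda>0$,
$$\big|\hat\Sd^2_{\Hh,\lambda}-\Sd^2_\Hh\big|\le
\varepsilon_\lambda:=\frac{3K(1+\sqrt{2t})^2}{\lambda n}+2\lambda\nor v^2,
\qquad
\big|\hat\Sd^2_{\Hh,\lambda}-\Sd^2\big|\le\varepsilon_\lambda+\mathcal E(\Hh).$$
\end{theorem}

For $M=N$, the statistical error is announced in \cite{Mroueh}, without a detailed
proof, in the form
\begin{equation}\label{eq:claim}
\big|\hat\Sd^2_{\Hh,\lambda}-\Sd^2_\Hh\big|\le C\Big(\frac1N+\mathcal A(\lambda)\Big),
\qquad\lim_{\lambda\to0}\mathcal A(\lambda)=0 .
\end{equation}
The dependence of $C$ on $\lambda$ is not specified there. Theorem~\ref{thm:conv}
proves \eqref{eq:claim} with $C$ proportional to $1/\lambda$ and
$\mathcal A(\lambda)=\lambda^2$. The choice $\lambda=N^{-1/2}$ gives the rate
$N^{-1/2}$, which is the order mentioned in \cite{USD} for the related
Sobolev--Fisher witness. The stronger reading of \eqref{eq:claim}, in which $C$
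does not depend on $\lambda$, is false.

\begin{proposition}[The Constant Depends on the Regularization]\label{prop:lower}
Let $\X=[0,\pi]$, $m=1$, $\Phi(x)=p(x)=\frac12\sin x$, $q(x)=1/\pi$ and $M=N$.
Then $\Sd<\infty$. For every constant $C$ and every function $\mathcal A$ with
$\lim_{\lambda\to0}\mathcal A(\lambda)=0$, there are $\lambda_N>0$ such that the
probability of \eqref{eq:claim} at $\lambda=\lambda_N$ tends to $0$.
\end{proposition}

\appendix

\section{Proofs: Regularized Kernel Sobolev Discrepancy}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The matrix $D+\lambda I$ is symmetric and positive definite. Let $w$ solve
$(D+\lambda I)w=\delta$, and put $s=\sqrt{Q_\lambda(w)}$, so that $\ell(w)=s^2$.
By \eqref{eq:dict}, for every $u$,
\begin{equation}\label{eq:square}
Q_\lambda(u-w)=Q_\lambda(u)-2\ip u\delta+s^2=s^2-L(u,\lambda).
\end{equation}
Hence $L(\cdot,\lambda)$ has maximum $s^2$, attained only at $w$.

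If $\delta=0$, then $\Sd_{\Hh,\lambda}=0=s$. Otherwise $s>0$, and every $f$ with
$Q_\lambda(f)\le1$ satisfies
$$s^2\ge L(sf,\lambda)\ge2s\,\ell(f)-s^2 .$$
So $\ell(f)\le s$, and equality forces $sf=w$. Conversely, $f=w/s$ has
$Q_\lambda(f)=1$ and $\ell(f)=s$.

Thus $\Sd_{\Hh,\lambda}=s$, and \eqref{eq:unc}, 1) and 5) hold. Points 2) and 3)
are the equalities $s^2=\ip w\delta$ and $s^2=Q_\lambda(w)$, and point 4) is
\eqref{eq:square}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
If $Du=0$, then $\nabla u=0$ in $L^2(\nu_q)$, so $\ip u\delta=0$ by \eqref{eq:V}.
Hence $\delta\in(\ker D)^\perp=\operatorname{range}D$. Let $Dv=\delta$, and repeat
the preceding proof with $\lambda=0$ and $w=v$. We still have $s>0$ when
$\delta\ne0$, because $\ip v{Dv}=0$ implies $Dv=0$. Only the uniqueness statements
are lost, so $\Sd_\Hh^2=\ip v\delta=\sup_{u\in\Hh}L(u,0)$. Finally, \eqref{eq:V}
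gives
$$L(u,0)=\Sd^2-\int_\X\nor{\nabla u-V}^2d\nu_q ,$$
and we take the supremum over $u\in\Hh$.
\end{proof}

\section{Proofs: Convergence}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
We have $\hat\delta=\delta+a$ and $\hat Dv=\delta+b$. Therefore
$$\hat L(v,\lambda)=\Sd_\Hh^2+\ip v{2a-b}-\lambda\nor v^2,\qquad
(\hat D+\lambda I)(\hat u^\lambda-v)=r .$$
Point 4) of Theorem~\ref{thm:main}, for the empirical measures and $u=v$, is now
\eqref{eq:exact}. Its last term lies between $0$ and
$$\frac{\nor r^2}\lambda=\frac{\nor{a-b}^2}\lambda-2\ip v{a-b}+\lambda\nor v^2 .$$
It follows that
$$\ip v{2a-b}-\lambda\nor v^2\ \le\ \hat\Sd^2_{\Hh,\lambda}-\Sd^2_\Hh\ \le\
\ip vb+\frac{\nor{a-b}^2}\lambda .$$
Apply $|\ip vz|\le\lambda\nor v^2+\nor z^2/(4\lambda)$ on each side. Since
$\nor{2a-b}^2\le5(\nor a^2+\nor b^2)$ and $\nor{a-b}^2\le2(\nor a^2+\nor b^2)$,
we obtain \eqref{eq:comp}.
\end{proof}

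\begin{proof}[Proof of Theorem~\ref{thm:conv}]
We use McDiarmid's inequality \cite{McD} in the way that is standard for mean
embeddings \cite{MMD}. It states that if $F$ is a function of independent
variables, and changing the $k$th variable changes $F$ by at most $c_k$, then
$\Pr(F>\E F+\eta)\le\exp(-2\eta^2/\sum_kc_k^2)$ for $\eta>0$.

The vector $Z=(a,b)\in\R^{2m}$ equals $\sum_k(\xi_k-\E\xi_k)$, where the $\xi_k$
are the $N+M$ independent vectors
$$\frac1N\big(\Phi(x_i),\,0\big),\qquad
\frac1M\big(-\Phi(y_j),\,J\Phi(y_j)^\top J\Phi(y_j)v\big).$$
By A2, the matrix $J\Phi^\top J\Phi$ has trace, and hence operator norm, at most
$d\kappa_2$. Together with A1 this gives $\nor{\xi_k}\le\rho_k$ for constants
$\rho_k$ with
$$\sum_k\rho_k^2=\frac{\kappa_1^2}N+\frac{\kappa_1^2+d^2\kappa_2^2\nor v^2}M\le\frac Kn .$$
By independence $\E\nor Z^2\le K/n$, so $\E\nor Z\le\sqrt{K/n}$. Take $F=\nor Z$,
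$c_k=2\rho_k$ and $\eta=\sqrt{2tK/n}$. With probability at least $1-e^{-t}$,
$$\nor a^2+\nor b^2\le(1+\sqrt{2t})^2K/n .$$
This event does not involve $\lambda$. On it, \eqref{eq:comp} gives the first
bound, and Proposition~\ref{prop:approx} then gives the second.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Any $f\in W$ satisfies $|f|\le\int_0^\pi|f'|\,dx\le\pi\nor{f'}_{L^2(\nu_q)}$, so
$\Sd\le2\pi$. Integration gives $D=1/8$ and $\delta=\pi/8-1/\pi>0$, so $v\ne0$.

Choose $0<\lambda_N\le1/N$ with $|\mathcal A(\lambda_N)|\le1/N$. Then
$r=O_P(N^{-1/2})$, and $\hat D\to1/8$ in probability. The last two terms of
\eqref{eq:exact} are therefore $O_P(1/N)$. The first term, $v(2a-b)$, is the sum
of two independent centered averages of bounded variables, one over the $x_i$ and
one over the $y_j$. By the central limit theorem,
$\sqrt N\,(\hat\Sd^2_{\Hh,\lambda_N}-\Sd_\Hh^2)$ converges in law to a centered
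Gaussian with variance at least $4v^2\operatorname{Var}_{\nu_p}\Phi>0$. Inequality
\eqref{eq:claim} would confine this variable to $[-2C/\sqrt N,\,2C/\sqrt N]$, an
event whose probability tends to $0$.
\end{proof}

\end{document}
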